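# The Best Sensitivity Process for Differential TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential TD learning estimates the gradient of a value function from products of Jacobians. The Markov chain does not determine these Jacobians: each way of simulating the chain supplies its own, and each can be corrected by a divergence-free field. How fast can the algorithm converge under the best choice?

We answer this question for gradient descent with small Gaussian noise, in any dimension, when the discount factor $\alpha$ is near one. Let $\mu_*$ be the smallest number such that the saddles with unstable eigenvalue at most $\mu_*$ connect all the local minima. Under a condition on the critical points of higher index, the best almost sure convergence exponent tends to $\log(1/\alpha)/\log\mu_*$ as the noise vanishes. For average cost it tends to zero whenever there are two wells.

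The exponent of the usual Jacobian can be smaller than the optimum by an arbitrary factor. The optimum is attained by an explicit correction that reroutes the sensitivity process around steep saddles.

## 1 Introduction

Let $\boldsymbol X=\{X(t)\}$ be a Markov chain on $\mathbb R^d$ with transition kernel $P$ and invariant law $\pi$, and let $c$ be a cost function. The differential TD algorithm of Devraj and Meyn [1] starts from a representation
$$X(t+1)=a(X(t),N(t+1)),\tag{1}$$
with i.i.d. noise and $a$ smooth in the state. The value function depends only on $P$, while the algorithm depends on $a$. This paper asks how much can be gained from that freedom.

### 1.1 Value functions and their gradients

The discounted value function is $h_\alpha=\sum_k\alpha^kP^kc$. For $\alpha=1$ we replace $c$ by $c-\pi(c)$, which gives the relative value function. Given a basis $\psi:\mathbb R^d\to\mathbb R^\ell$, with $d\times\ell$ gradient matrix $\nabla\psi$, the target of the algorithm is
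$$\theta^*=\arg\min_\theta\pi\big(|\nabla\psi\,\theta-\nabla h_\alpha|^2\big).$$

The model enters through the Jacobians $\mathcal A(t)=D_xa(X(t-1),N(t))$. The derivation uses them through the identity
$$\mathsf E_x\big[\mathcal A(1)^T\nabla f(X(1))\big]=\nabla Pf(x).\tag{2}$$
Any other matrices satisfying (2) could take their place.

### 1.2 Sensitivity and metastability

Consistency is proved in [1, 2] under a stability assumption on products of Jacobians. For Langevin diffusions, Assaraf, Jourdain, Lelièvre and Roux [3] give sufficient conditions for bounded moments of the tangent vector, and study a double well numerically. Monmarché [4] characterizes the growth of these moments in dimension one, and observes numerically that they grow at low temperature. These results concern one given Jacobian, so they leave open whether a better one would remove the difficulty.

Dependence on the representation is familiar in perturbation analysis [5]. For a single sampling step, Jankowiak and Obermeyer [6] interpret (2) as a transport equation, and Jankowiak and Karaletsos [7] use divergence-free fields as control variates. We borrow that device. On manifolds, moment stability of a stochastic flow restricts the topology [8]. The obstruction found here occurs on $\mathbb R^d$ and comes from metastability.

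### 1.3 The best sensitivity process

A heuristic suggests the form of the answer. In $T$ steps, the longest stay near a saddle with unstable eigenvalue $\mu$ lasts about $\log T/\log\mu$. Costs beyond that horizon go unseen, leaving an error of order $T^{-\log(1/\alpha)/\log\mu}$. The issue is which saddles must be paid for.

The contributions, stated precisely in Theorem 3.1, are as follows.

1. We bound the convergence exponent of *every* bounded Jacobian satisfying (2).
2. We construct a Jacobian that pays only for the saddles in a minimum spanning tree of the wells. For $\alpha$ near one it meets the bound, provided that critical points of higher index expand volume at least as fast as these saddles.
3. We compute the limiting exponent of the usual Jacobian for all $\alpha$.

The limit $T\to\infty$ is taken before the noise vanishes. The new Jacobian requires knowledge of the landscape and has very large constants, so it shows attainability without being a practical method. We do not show that it is the derivative of a representation (1). The negative result concerns the recursion of [1], and does not cover estimators that use likelihood ratios, such as those of [9].

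Section 2 describes the model. Section 3 states the theorem and reduces it to moment estimates, which are proved in Section 4. Examples and conclusions follow in Sections 5 and 6.

## 2 Models and representations

### 2.1 Markovian model and assumptions

The chain is
$$X(t+1)=m(X(t))+\varepsilon N(t+1),\qquad m(x)=x-\nabla U(x),$$
where the $N(t)$ are i.i.d. with standard normal density $g$. This is the unadjusted Langevin algorithm with the step size absorbed into $U$. A critical point of $U$ is *unstable* if it is not a local minimum. It is a *saddle* if its index is one.

**Assumption A1.**

- **A1.1:** $U$ is $C^3$, and $L^{-1}I\le Dm\le LI$ for some $L\ge1$. Outside a compact set, $\|Dm\|$ is bounded by a constant less than one.
- **A1.2:** All critical points are nondegenerate.
- **A1.3:** At each saddle, both branches of the unstable curve of $m$ converge to local minima.

Thus $m$ is a diffeomorphism with finitely many fixed points, and $U(m(x))\le U(x)-\frac12|\nabla U(x)|^2$. The chain is $v$-uniformly ergodic for $v=1+|x|^s$ and every $s\ge1$ [10].

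**Assumption A2.**

- **A2.1:** $c$ and $\psi$ are $C^1$ with gradients of polynomial growth, and $M=\pi(\nabla\psi^T\nabla\psi)$ is invertible.
- **A2.2:** Up to constants, the span of $\psi$ contains the polynomials of degree at most two.
- **A2.3:** $c$ takes distinct values at distinct local minima of $U$, and the values of $\nabla c$ span $\mathbb R^d$.

**Assumption A3.** $\mathcal A(t)=A(X(t-1),X(t),\omega(t))$, where $A$ is bounded and measurable, and $\omega$ is an i.i.d. sequence independent of $\boldsymbol X$. Identity (2) holds for all $x$ and all $C^1$ functions with gradient of polynomial growth.

A Jacobian satisfying A3 is *admissible*. Its bound may depend on $\varepsilon$. Every representation (1) with bounded derivative, as assumed in [1], gives an admissible Jacobian in law.

The sensitivity process is $\mathcal S(s,t)=\mathcal A(t)\cdots\mathcal A(s+1)$, with $\mathcal S(t)=\mathcal S(0,t)$. Iterating (2) gives
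$$\mathsf E_x[\mathcal S(k)^T\nabla f(X(k))]=\nabla P^kf(x).\tag{3}$$

Write $\mathcal F_t$ for the history up to time $t$, and $\|\cdot\|_{p,x}$ for the $L_p$ norm under $\mathsf P_x$. For a random matrix $B$ put $[B]_p=\sup_{x,|v|=1}\|Bv\|_{p,x}$. By the Markov property, this is submultiplicative over consecutive time intervals.

### 2.2 The graph of wells

For an unstable point $z$, let $\mu(z)$ be the largest eigenvalue of $Dm(z)$, and let $J(z)$ be the product of the eigenvalues exceeding one. At a saddle, $J(z)=\mu(z)$.

An *$\eta$-path* is a sequence with $|x_{t+1}-m(x_t)|\le\eta$. Following Conley [11], say that $y$ is *reachable* from $x$ if an $\eta$-path leads from $x$ to $y$ for every $\eta>0$. We use three elementary facts.

- **(R1)** From the basin of a minimum, no other critical point is reachable.
- **(R2)** From a saddle, the only other reachable critical points are the minima at the ends of its branches. Indeed, as $\eta\to0$, first exits from a small ball accumulate on the unstable curve.
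- **(R3)** If $z$ is not reachable from any point of a compact set $K$, then for small $\rho$ no $\rho$-path starting within $\rho$ of $K$ comes within $\rho$ of $z$. This follows by compactness.

Regard the minima as vertices and the saddles as edges. This graph is connected, since the remaining stable manifolds have codimension at least two and do not disconnect $\mathbb R^d$.

A *cut* is a partition of the minima into two nonempty sets. A critical point *straddles* the cut if minima on both sides are reachable from it. When there are at least two minima, define
$$\mu_*=\max_{\text{cuts}}\ \min_{\text{straddling saddles}}\mu(z),\qquad
J_*=\max_{\text{cuts}}\ \min_{\text{straddling points}}J(z).$$
The number $\mu_*$ is the largest weight in a minimum spanning tree for the weights $\mu(z)$. We have $1<J_*\le\mu_*$, and $J_*=\mu_*$ if
$$J(z)\ge\mu_*\quad\text{at every critical point of index at least two.}\tag{4}$$
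If there is only one minimum, put $\mu_*=1$.

Near a critical point $z$, let $u$ and $w$ be the unstable and stable components of $x-z$. The *cell* of size $\rho$ is $Q_z=\{|u|<\rho,\ |w|<\rho\}$.

## 3 Differential TD learning

The algorithms and the main theorem come first, and the analysis begins in Section 3.3.

### 3.1 Algorithms

**The $\nabla$-LSTD algorithm with Jacobian $\mathcal A$.** From fixed $X(0)$ and $\varphi(0)$, compute
$$\begin{aligned}
\varphi(t)&=\alpha\mathcal A(t)\varphi(t-1)+\nabla\psi(X(t)),& Z(t)&=\varphi(t)^T\nabla c(X(t)),\\
M(T)&=\frac1T\sum_{t=1}^T(\nabla\psi^T\nabla\psi)(X(t)),& b(T)&=\frac1T\sum_{t=1}^TZ(t),
\end{aligned}$$
and set $\theta(T)=M(T)^{-1}b(T)$. The *standard Jacobian* is $\mathcal A^{\rm std}(t+1)=Dm(X(t))$.

**The detour Jacobian.** Call a saddle *steep* if $\mu(z)>\mu_*$. Let $\mathcal G$ be the union of the basins of the minima with small balls around the saddles that are not steep. Each basin is connected because $m$ is a diffeomorphism, so $\mathcal G$ is open and connected. By (R1)–(R3), no steep saddle is reachable from $\mathcal G$.

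At a steep saddle $z$, take orthonormal coordinates whose first vector $e$ is the unstable direction. Write the local stable manifold as $u=\zeta(w)$, and put
$$\xi(x)=(u-\zeta(w))/\varepsilon.$$
Let $\gamma$ be a loop that runs straight from $z-\rho_1e$ to $z+\rho_1e$ and returns along a polygonal path in $\mathcal G$. Define
$$\Gamma(n)=\frac1\varepsilon\oint\mathbf 1\Big\{\Big|n-\frac{\gamma(s)-z}{\varepsilon}\Big|_\infty\le\frac12\Big\}\,\gamma'(s)\,ds .$$
When $X(t)\in Q_z$ and $|\xi(X(t))|\le R$, set
$$\mathcal A^{\rm det}(t+1)=Dm(X(t))-\kappa\,\frac{\Gamma(N(t+1))}{g(N(t+1))}\,e^T.\tag{5}$$
At all other states use the standard Jacobian. The constants $\rho_1,\rho,R,\kappa$ depend only on $U$ and are chosen in Section 4.3.

This Jacobian is admissible. The field $\Gamma$ is bounded with compact support. Also, $\int\nabla f(m(x)+\varepsilon n)\cdot\Gamma(n)\,dn=0$, since it is a multiple of an average of integrals of $\nabla f$ around closed loops.

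### 3.2 The optimal exponent

Define
$$\beta(\mathcal A)=\sup\{\beta\in(0,\tfrac12):\ T^\beta|\theta(T)-\theta^*|\to0\ \text{a.s.}\},$$
with $\sup\emptyset=0$. Let $\beta^*$ be the supremum of $\beta(\mathcal A)$ over all admissible Jacobians.

**Theorem 3.1.** *Under A1 and A2 there is $\beta_0\in(0,\frac12]$, depending only on $U$, such that the following hold for each $\alpha\in(0,1]$.*

*(i) If there are at least two minima, then*
$$\limsup_{\varepsilon\to0}\beta^*\le\frac{\log(1/\alpha)}{\log J_*}.$$

*(ii) With the second term omitted when there is one minimum,*
$$\liminf_{\varepsilon\to0}\beta(\mathcal A^{\rm det})\ge\min\Big\{\beta_0,\ \frac{\log(1/\alpha)}{\log\mu_*}\Big\}.$$

*(iii) For the standard Jacobian,*
$$\lim_{\varepsilon\to0}\beta(\mathcal A^{\rm std})=\min\Big\{\frac12,\ \min_{z\ \rm unstable}\Big(1-\frac{\log(\alpha\mu(z))}{\log J(z)}\Big)\Big\}.$$

*Consequently, if there are at least two minima, (4) holds, and $\mu_*^{-\beta_0}\le\alpha\le1$, then*
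$$\lim_{\varepsilon\to0}\beta^*=\lim_{\varepsilon\to0}\beta(\mathcal A^{\rm det})=\frac{\log(1/\alpha)}{\log\mu_*}.$$

### 3.3 From moments to convergence rates

In this subsection $\varepsilon$ and an admissible $\mathcal A$ are fixed, and constants may depend on both.

**Proposition 3.2.** *If $1<p\le2$ and $[\mathcal S(k)]_p\le Cr^k$ for all $k$, with $\alpha r<1$, then $\beta(\mathcal A)\ge1-1/p$.*

*Proof.* Fix $p'\in(1,p)$ and $0<\beta<1-1/p'$. Put
$$Y_{s,k}=\nabla\psi(X(s))^T\mathcal S(s,s+k)^T\nabla c(X(s+k)).$$
By Hölder's inequality its $L_{p'}$ norm is at most $Cr^k$. By (3), its mean given $\mathcal F_s$ is $y_k(X(s))$, where $y_k=\nabla\psi^T\nabla P^kc$. Apart from an a.s. bounded contribution from $\varphi(0)$,
$$Tb(T)=\sum_{k\ge0}\alpha^k\sum_{s=1}^{T-k}Y_{s,k}.$$

The variables $Y_{s,k}-y_k(X(s))$ vanish for $k=0$. For $k\ge1$ they are martingale differences along each residue class of $s$ modulo $k$. Real martingale differences satisfy $\mathsf E|\sum D_i|^{p'}\le2\sum\mathsf E|D_i|^{p'}$ [12]. By Doob's inequality, the maximum of the centered partial sums up to $T$ therefore has $L_{p'}$ norm at most $Ckr^kT^{1/p'}$. Sum over $k$ and apply Borel–Cantelli along $T=2^i$. The centered part of $Tb(T)$ is then $o(T^{1-\beta})$ a.s.

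Geometric ergodicity and the formula
$$\nabla Pf(x)=\varepsilon^{-1}Dm(x)\,\mathsf E[Nf(m(x)+\varepsilon N)]\tag{6}$$
show that $y_k$ decays geometrically, with a polynomial weight in $x$. So the remaining part equals $\sum_{s\le T}(\nabla\psi^T\nabla h_\alpha)(X(s))$, up to an error smaller than any positive power of $T$.

For a $v$-uniformly ergodic chain and $f^2\le Cv$, the centered sums of $f$ are $O(\sqrt{T\log\log T})$ a.s. [10, Theorem 17.0.1]. Apply this to the last sum and to $M(T)$. Since $\theta^*=M^{-1}\pi(\nabla\psi^T\nabla h_\alpha)$, the result follows. ∎

A converse must exclude cancellation among the terms of $\varphi(t)$, even for a Jacobian designed with $\psi$ in mind. This is the purpose of A2.2. Put
$$G_k(x)=\|\mathcal S(k)^T\nabla c(X(k))\|_{p,x}.$$

**Proposition 3.3.** *Let $p>1$ and $\alpha r>1$. Suppose that for some ball $B$, the volume of $\{x\in B:G_k(x)\ge r^k\}$ is bounded away from zero along an infinite sequence of $k$. Then*
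$$\limsup_{T\to\infty}T^{1-1/p}|\theta(T)-\theta^*|=\infty\quad\text{a.s.}$$

*Proof.* Fix $1<r_3<r_2<r_1<\alpha r$, and take $k$ large in the given sequence.

*Step 1: a deterministic level.* Let $\Xi=\alpha^k\mathcal S(k)^T\nabla c(X(k))$. Since $\mathsf E_x|\Xi|^{2p}\le C^k$ on $B$, the events $|\Xi|^p\le1$ and $|\Xi|^p>C^k$ contribute at most 2 to $\mathsf E_x|\Xi|^p$. Split the remaining values into $O(k)$ dyadic ranges. By pigeonholing, there are a level $\Lambda\le C^k$ and a set $E\subset B$ of volume at least $1/(Ck)$ with
$$\mathsf P_x(|\Xi|>\Lambda)\ge r_1^{kp}\Lambda^{-p},\qquad x\in E.$$
In particular $\Lambda\ge r_1^k$.

*Step 2: a nondegenerate set of parameters.* Let $\Theta$ be the space of $\theta$ for which $\theta^T\psi$ is a polynomial of degree at most two. Let $\Pi$ be the orthogonal projection onto any subspace of codimension $d$ in $\Theta$. We claim that the polynomial
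$$q_\Pi=\det(\nabla\psi\,\Pi\,\nabla\psi^T)$$
is not identically zero.

Otherwise, on an open set where $\nabla\psi\,\Pi$ has constant rank, there is a smooth nonvanishing field $\nu$ with $\nu\cdot\nabla f=0$ for all $f=(\Pi\theta)^T\psi$. At one point of this set we obtain
$$\nu\cdot\nabla f=0,\qquad \nabla^2f\,\nu+D\nu^T\nabla f=0.$$
These are $d+1$ independent linear conditions on $\Theta$, a contradiction.

By compactness, $\sup_Bq_\Pi\ge1/C$ uniformly in $\Pi$. The Remez inequality [13] states that a polynomial of degree at most $n$ satisfies
$$\sup_B|q|\le(4d\operatorname{vol}B/\operatorname{vol}E')^n\sup_{E'}|q|$$
for measurable $E'\subset B$. Hence the least eigenvalue of $\nabla\psi\,\Pi\,\nabla\psi^T$ exceeds $k^{-C}$ on at least half of $E$. With $\Lambda'=k^{-C'}\Lambda$ we obtain, uniformly in $\Pi$,
$$\int_B\mathsf P_x\big(|\Pi\nabla\psi(x)^T\Xi|>2\Lambda'\big)\,dx\ge\frac{r_1^{kp}\Lambda^{-p}}{Ck}.\tag{7}$$

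*Step 3: removing the past.* Put
$$Y_j=\sum_{s=0}^j\alpha^{j-s}\nabla\psi(X(s))^T\mathcal S(s,j)^T\nabla c(X(j)),\qquad H_j(x)=\mathsf P_x(|\Pi Y_j|>\Lambda').$$
The term $s=0$ of $Y_k$ is the difference between $Y_k$ and the time shift of $Y_{k-1}$. So the integrand in (7) is at most $H_k(x)+PH_{k-1}(x)$.

For $x,x'\in B$, both Lebesgue measure on $B$ and $P(x,\cdot)$ have density at most $e^{C(1+|y|)}$ with respect to $P(x',dy)$. The right side of (7) is at least $C^{-k}$. Discarding the region $|y|>C''\sqrt k$, with $C''$ large, loses at most half of it. Therefore
$$PH_k(x')+PH_{k-1}(x')\ge2r_2^{kp}\Lambda^{-p},\qquad x'\in B.$$

Given $\mathcal F_t$, choose $\Pi$ with $\varphi(t)\Pi=0$. This is possible because $\varphi(t)$ has $d$ rows. Then $\Pi Z(t+1+j)$ equals $\Pi Y_j$ computed from time $t+1$. Thus, whenever $X(t)\in B$,
$$\mathsf P\big(\max\{|Z(t+k)|,|Z(t+k+1)|\}>\Lambda'\mid\mathcal F_t\big)\ge r_2^{kp}\Lambda^{-p}.\tag{8}$$

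*Step 4: repeated trials.* Let $T_k=\Lambda^pr_3^{-kp}$, which grows exponentially. Apply (8) at successive visits to $B$ spaced at least $k+1$ apart. By the law of large numbers, a.s. for all large $k$ there are at least $T_k/(Ck)$ such trials before $T_k$. The probability that this many trials all fail is at most $\exp(-(r_2/r_3)^{kp}/(Ck))$, which is summable.

So a.s., for all large $k$ in the sequence, some $t\le2T_k$ has $|Z(t)|>k^{-C'}r_3^kT_k^{1/p}$. Hence $t^{-1/p}|Z(t)|$ is unbounded. With $\tilde\theta=\theta-\theta^*$,
$$Z(t)=tM(t)\tilde\theta(t)-(t-1)M(t-1)\tilde\theta(t-1)+(\nabla\psi^T\nabla\psi)(X(t))\theta^*.$$
The last term is $o(t^{1/p})$ and $M(t)\to M$ a.s., which proves the claim. ∎

## 4 Small noise

Constants in this section are independent of $\varepsilon$ unless marked. Fix $\lambda<1$ and $R_0$ such that
$$|m(x)|+1\le\lambda\max(|x|,R_0),$$
and such that $\|Dm\|\le\lambda$ near the minima and on $Q_\infty=\{|x|>R_0\}$. We count $Q_\infty$ as a cell. For $\eta\le1$, an $\eta$-path that has left $Q_\infty$ never returns.

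### 4.1 Itineraries and the standard Jacobian

The *itinerary* of a path records, at each time, the cell it occupies, if any. The next two lemmas are standard in substance. Compare [11] and the volume lemma of Bowen and Ruelle [14].

**Lemma 4.1.** *For small $\rho$ there is $\tau$ such that, for small $\eta$, every $\eta$-path splits into at most $\tau$ intervals, each a single instant or a stay in one cell. In particular, the number of itineraries of length $j$ is bounded by a polynomial in $j$.*

*Proof.* Outside $Q_\infty$ we have $U(x_{t+1})\le U(x_t)-\frac12|\nabla U(x_t)|^2+C\eta$. For small $\eta$, each step taken from outside all cells lowers $U$ by at least some $\Delta>0$.

Compose $U$ with a continuous function that is constant on intervals around the critical values, of total length at most $\Delta/2$, and has slope one elsewhere. For small $\eta$ the composition never increases along the path outside $Q_\infty$. It drops by $\Delta/2$ at each of the steps just described, so their number is bounded. Finally, no step leads directly from one bounded cell to another. ∎

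**Lemma 4.2.** *Let $z$ be unstable and $\delta>0$. For small $\rho$, then small $\varepsilon$, and all $x\in Q_z$ and $j\ge0$,*
$$C_\varepsilon^{-1}\big(e^{-\delta}/J(z)\big)^j\le\mathsf P_x\big(X(0),\dots,X(j)\in Q_z\big)\le C\varepsilon^{-d}\big(e^{\delta}/J(z)\big)^j.$$

*Proof.* Condition on the stable component $w(1)$ and on $N(2),\dots,N(j)$. For small $\rho$, averages of $Dm$ over the convex set $Q_z$ preserve the cone $|w|\le|u|$ and expand $u$ within it. On the set of $u(1)$ for which the path stays in $Q_z$, the map $u(1)\mapsto u(j)$ is therefore injective. Its determinant lies between $(e^{-\delta/2}J(z))^{j-1}$ and $(e^{\delta/2}J(z))^{j-1}$.

The image lies in $\{|u|<\rho\}$, and $u(1)$ has density at most $\varepsilon^{-d}$. This gives the upper bound.

Suppose also that $\varepsilon|N(t)|\le\eta$ for $2\le t\le j$, with $\eta$ small relative to $\rho$. Each step then carries a 1-Lipschitz graph across the cell to a set containing another such graph, so the map is onto $\{|u|<\rho\}$. For small $\varepsilon$ this event has probability at least $e^{-\delta j/2}$. The density of $X(1)$ is bounded below on $Q_z$, which gives the lower bound. ∎

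Large noise values are handled by a splitting. Suppose each factor of a product is written as $\mathcal A'+\mathcal A''$. If products of $j$ factors $\mathcal A'$ satisfy $[\,\cdot\,]_p\le B_0r^j$ for all $j\ge0$, expansion gives
$$[\text{product of $j$ full factors}]_p\le B_0\big(r+B_0[\mathcal A'']_p\big)^j.\tag{9}$$
In both applications $\|\mathcal A''\|\le L\mathbf 1\{\varepsilon|N|>\eta\}$, so for $p\le2$,
$$[\mathcal A'']_p\le Ce^{-\eta^2/(8\varepsilon^2)}.\tag{10}$$

**Lemma 4.3.** *Let $O$ be open, and let $\mathcal S^O(j)$ be the product of the factors $Dm(X(t))\mathbf 1\{X(t)\notin O\}$, $0\le t<j$. Let $1<p\le2$ and $r>\lambda$, and suppose $r>\mu(z)J(z)^{-1/p}$ for every unstable $z\notin O$. Then $[\mathcal S^O(j)]_p\le\varepsilon^{-C}r^j$ for all small $\varepsilon$ and all $j$.*

*Proof.* Take $r'<r$ satisfying the same strict inequalities. Use cells small enough that those centered in $O$ lie in $O$. Split each factor according to whether $\varepsilon|N|\le\eta$.

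A stay of length $j$ in $Q_\infty$ or near a minimum contributes at most $\lambda^j$. By Lemma 4.2, a stay at an unstable $z$ contributes at most $C\varepsilon^{-d}(e^{2\delta}\mu(z)J(z)^{-1/p})^j$. Take $\delta$ small and sum over the itineraries of Lemma 4.1. This bounds products of small-noise factors by $\varepsilon^{-C}r'^j$. Now apply (9) and (10). ∎

**Proof of Theorem 3.1(iii).** Let $\beta\in(0,\frac12)$ and $p=1/(1-\beta)$. If $\beta$ is below the stated limit, then $\alpha\mu(z)J(z)^{-1/p}<1$ for all unstable $z$. Lemma 4.3 with $O=\emptyset$ and Proposition 3.2 give $\beta(\mathcal A^{\rm std})\ge\beta$ for small $\varepsilon$.

If $\beta$ is above the limit, some $z$ has $\alpha\mu(z)J(z)^{-1/p}>1$. Let $e$ be a top unit eigenvector of $Dm(z)$. A cone around the top eigenspace is preserved in $Q_z$, so $|\mathcal S(k)e|\ge(e^{-\delta}\mu(z))^k$ when $X(0),\dots,X(k-1)\in Q_z$.

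The matrix $\mathcal S(k)$ is determined by these states. By A2.3, $\|\nabla c(X(1))\cdot v\|_{p,x}\ge|v|/C_\varepsilon$ on $Q_z$. Lemma 4.2 then gives
$$G_k\ge C_\varepsilon^{-1}\big(e^{-2\delta}\mu(z)J(z)^{-1/p}\big)^k\quad\text{on }Q_z.$$
For small $\delta$, Proposition 3.3 gives $\beta(\mathcal A^{\rm std})\le\beta$. ∎

### 4.2 A bound for every Jacobian

The idea is to smooth a test function by $P^n$, flatten it on the two sides of a cut, and repeat. The resulting functions depend only on the chain and the cost. Their gradients are supported where the chain is rarely found, so (3) forces every sensitivity process to be large there.

**Proof of Theorem 3.1(i).** We may assume $\log(1/\alpha)/\log J_*<\frac12$. Take $\beta$ strictly between these two numbers, and put $p=1/(1-\beta)$. Choose $\delta>0$ such that $e^\delta<J(z)$ for all unstable $z$ and
$$r:=(e^{-3\delta}J_*)^\beta>1/\alpha.$$
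Fix a cut $(\mathcal M_0,\mathcal M_1)$ attaining $J_*$. Take $\rho$ and then $\eta$ small, and put $n=\lceil1/\varepsilon\rceil$. The first $n$ steps form an $\eta$-path except with probability at most $e^{-n^2/C}$.

*Step 1: the two sides.* For $l=0,1$, consider the critical points from which all reachable minima lie in $\mathcal M_l$. Let $K_l$ be the set of points on $\eta$-paths that start in their cells.

Every $\eta$-path can be continued to a minimum, because the basins are dense. So (R3) shows that $K_0$ and $K_1$ are disjoint for small $\rho,\eta$. Let $D$ be the complement of their union.

An $\eta$-path cannot leave $K_l$ or the cell of a minimum. By Lemmas 4.1 and 4.2, for small $\varepsilon$,
$$\mathsf P_x\big(X(n)\text{ lies in the cell of a minimum in }\mathcal M_l\big)\ge\tfrac34,\qquad x\in K_l.\tag{11}$$

*Step 2: the set $D$ is rarely occupied.* Let $V(x)=\max(1,|x|/R_0)^s$, where $\lambda^s\le1/J_*$. An $\eta$-path ending in $D$ visits no cells except $Q_\infty$ and those of straddling points. These points have $J(z)\ge J_*$.

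By Lemma 4.2, such an itinerary with $j$ instants in $Q_\infty$ has probability at most $n^C(e^\delta/J_*)^{n-j}$. Along it, $V(X(n))\le\lambda^{s(j-1)}V(x)$. On the event that the path is not an $\eta$-path, use Cauchy–Schwarz and $P^nV^2\le CV^2$. Summing over itineraries, for small $\varepsilon$,
$$P^n(V\mathbf 1_D)\le(e^{2\delta}/J_*)^nV.\tag{12}$$

*Step 3: test functions.* By A2.3 there is $f_0=\chi_0\circ c$, with $\chi_0$ smooth, Lipschitz and $[0,1]$-valued, such that $f_0=l$ on the cells of the minima in $\mathcal M_l$. Let $\chi$ be smooth, zero below $\frac14$ and one above $\frac34$, with $0\le\chi'\le3$. Define
$$f_{i+1}=\chi(P^nf_i).$$
By (11) and induction, $f_i=l$ and $\nabla f_i=0$ on $K_l$ for $i\ge1$.

Let $B=\{|x|\le R_0\}$. By (6), $|\nabla f_i|\le C_\varepsilon$ for $i\ge1$. Each $f_i$ is zero on one fixed cell and one on another, so the Poincaré inequality bounds $\int_B|\nabla f_i|$ from below. Hence, uniformly in $i\ge1$,
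$$\operatorname{vol}\{x\in B:|\nabla f_i(x)|\ge1/C_\varepsilon\}\ge1/C_\varepsilon.\tag{13}$$

*Step 4: iteration.* Now let $\mathcal A$ be any admissible Jacobian, and put
$$F_k(x,v)=\|\nabla c(X(k))\cdot\mathcal S(k)v\|_{p,x}.$$
The Markov property gives $F_{k+n}(x,v)=\|F_k(X(n),\mathcal S(n)v)\|_{p,x}$. We claim that
$$|\nabla f_i(x)\cdot v|\le C_iV(x)^\beta F_{in}(x,v),\qquad C_{i+1}=3(e^{2\delta}/J_*)^{n\beta}C_i.$$
For $i=1$ this follows from (3), with $C_1=3\sup|\chi_0'|$. Suppose it holds for $i$. Since $\nabla f_i$ vanishes off $D$, identity (3) and Hölder's inequality give
$$\begin{aligned}
|\nabla f_{i+1}(x)\cdot v|
&\le3C_i\,\mathsf E_x\big[(\mathbf 1_DV^\beta)(X(n))\,F_{in}(X(n),\mathcal S(n)v)\big]\\
&\le3C_i\,\big(P^n(V\mathbf 1_D)(x)\big)^\beta F_{(i+1)n}(x,v).
\end{aligned}$$
The claim follows from (12).

For small $\varepsilon$ we have $C_{i+1}\le\frac12r^{-n}C_i$. Thus $G_{in}\ge2^ir^{in}|\nabla f_i|/C_\varepsilon$ on $B$. By (13) and Proposition 3.3, $\beta(\mathcal A)\le\beta$. No restriction on $\varepsilon$ involved $\mathcal A$, so $\beta^*\le\beta$. ∎

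### 4.3 The detour

Call a step *internal* if both of its endpoints lie in the cell of the same steep saddle. We first show that the correction (5) makes internal steps contract.

**Lemma 4.4.** *There are $R,\kappa$ such that, for small $\rho$, the following holds with some $p_1>1$, $\lambda_1<1$ and $C$. For $1<p\le p_1$ and small $\varepsilon$, the detour Jacobian satisfies*
$$\big[\mathcal S(j)\mathbf 1\{\text{the first $j$ steps are internal}\}\big]_p\le C\varepsilon^{-2}e^{C(p-1)/\varepsilon^2}\lambda_1^j.$$

*Proof.* Fix a steep saddle and write $\mu=\mu(z)$. Consider an internal step with noise $n$, and let $\xi,\xi'$ be the values of $\xi(\cdot)$ before and after it. The stable manifold is invariant and tangent to $\{u=0\}$. The mean value theorem therefore gives
$$|\xi'-\mu\xi-n_1|\le\delta(|\xi|+|n|),\tag{14}$$
where $\delta\to0$ as $\rho\to0$.

Only the straight part of the loop contributes to an internal step. So $\Gamma(n)=e\mathbf 1_{\mathcal T}(n)$, where $\mathcal T=\{|n_i|\le\frac12\text{ for }i\ge2\}$. In the norm $|v|_*=|v_1|+|v_\perp|$,
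$$|\mathcal Av|_*\le|k(\xi,n)|\,|v_1|+|v_\perp|+\delta|v|_*,\qquad
k(\xi,n)=\mu-\frac{\kappa\mathbf 1\{|\xi|\le R\}\mathbf 1_{\mathcal T}(n)}{g(n)}.\tag{15}$$

*Step 1: contraction in the linear model.* Put
$$\mathcal K_0f(\xi)=\mathsf Ef(\mu\xi+N_1),\qquad\mathcal Kf(\xi)=\mathsf E\big[|k(\xi,N)|f(\mu\xi+N_1)\big].$$
The function $W_0(\xi)=e^{-(\mu^2-1)\xi^2/2}$ satisfies $\mu\mathcal K_0W_0=W_0$. For $W_1(\xi)=(1+\xi^2)^{-1}$, the ratio $\mu\mathcal K_0W_1/W_1$ tends to $1/\mu$ at infinity. Choose $R$ so that this ratio is at most $\mu^{-1/2}$ for $|\xi|>R$.

For $|\xi|\le R$,
$$\mathcal KW_0(\xi)-W_0(\xi)=\int_{\mathcal T}\big(|\mu g(n)-\kappa|-\mu g(n)\big)W_0(\mu\xi+n_1)\,dn.$$
By dominated convergence this equals $-\kappa(\int W_0+o(1))$ as $\kappa\to0$, uniformly in $|\xi|\le R$. Fix $\kappa$ making it uniformly negative.

Since $\mathcal KW_1$ is bounded, the weight $W=W_0+\sigma W_1$ satisfies, for small $\sigma>0$,
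$$\sup\mathcal KW/W<1,\qquad\sup\mathcal K_0W/W<1.\tag{16}$$
For $|\xi|\le R$ the gain comes from $W_0$. For $|\xi|>R$ it comes from $W_1$, which is comparable to $W$.

*Step 2: the nonlinear model at $p=1$.* Under (14), with $\delta$ small, we have three estimates.

- $W(\xi')\le C(1+|n|^2)W(\xi)$.
- If $|\xi|\le R$ and $n\in\mathcal T$, then $|\xi'|\ge|n|/2-C$, so $W(\xi')\le C/(1+n_1^2)$.
- For fixed $n$, $W(\xi')/W(\mu\xi+n_1)\to1$ as $\delta\to0$, uniformly in $\xi$.

By dominated convergence, (16) survives the replacement of $\mu\xi+n_1$ by any $\xi'$ satisfying (14), once $\delta$ is small. With (15), this gives some $\lambda'<1$ for which
$$\mathsf E_x\big[W(\xi')|\mathcal A(1)v|_*;\ \text{internal}\big]\le\lambda'W(\xi)|v|_*.$$
On the cell, $\varepsilon^2/C\le W\le C$. Hence the first moment after $j$ internal steps is at most $C\varepsilon^{-2}\lambda'^j$.

*Step 3: a higher moment.* By (14), $\xi^2\le\xi'^2+C_1|n|^2$ for some $C_1$. Put $s=1/(4C_1)$ and choose $p_0\in(1,1+s/2)$. Then
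$$\mathsf E_x\big[\|\mathcal A(1)\|^{p_0}e^{-s\xi'^2};\ \text{internal}\big]\le Ce^{-s\xi^2}.$$
For the term $Dm$ this follows from $\mathsf Ee^{|N|^2/4}<\infty$. For the correction it follows by integrating $g^{1-p_0}e^{-s\xi'^2}$ over $\mathcal T$, where $|\xi'|\ge|n|/2-C$.

Since $|\xi|\le C/\varepsilon$ on the cell, the $p_0$-th moment after $j$ internal steps is at most $e^{C/\varepsilon^2}C^j$. For $p=1+\vartheta(p_0-1)$, Hölder's inequality bounds the $p$-th moment by
$$C\varepsilon^{-2}e^{C\vartheta/\varepsilon^2}\big(\lambda'^{\,1-\vartheta}C^\vartheta\big)^j.$$
Small $\vartheta$ gives the result. There are finitely many steep saddles, so the constants can be chosen in common. ∎

Next we show that a sensitivity vector which has left a steep cell cannot return without a large noise value.

**Lemma 4.5.** *Take $\rho_1,\rho,\eta,\varepsilon$ small, in that order. Suppose a step leaves a steep cell, and either $\varepsilon|N|\le\eta$ or the correction in (5) is nonzero. Then no $\eta$-path from its endpoint meets a steep cell.*

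*Proof.* Consider the cone $\mathcal C=\{|w|\le|u|,\ 0<|u|\le\rho_1\}$ at a steep saddle $z$. For small $\rho_1$, linearization gives a fixed $k$ with $U(m^k(x))<U(z)$ on $\mathcal C$. So the orbit of $x\in\mathcal C$ does not converge to $z$. By (R2) and (R3) it converges to a minimum. Thus $\mathcal C\subset\mathcal G$, and the return path of the loop exists.

Fix the return paths. Let $K\subset\mathcal G$ be a compact set containing a neighborhood of them and the parts $|u|\ge\rho_1/(4L)$ of the cones. By (R3), for small $\rho,\eta$, no $\eta$-path from $K$ meets a steep cell.

The same holds for a path starting in $\mathcal C$ with $|u|\ge\rho$. For $\eta$ small relative to $\rho$, such a path stays in the cone, with $|u|$ increasing geometrically, until it enters $K$.

Now let $x\in Q_z$ and $y\notin Q_z$ be the endpoints of the step. The stable component of $m(x)$ is at most a fixed fraction of $\rho$. If $\varepsilon|N|\le\eta$, then $|w(y)|<\rho\le|u(y)|\le C\rho$, so $y\in\mathcal C$.

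If the correction is nonzero, then $y=m(x)+\gamma(s)-z+O(\varepsilon)$ for some $s$. When $\gamma(s)$ is on the return path, $y\in K$. When it is on the straight segment, again $|w(y)|<\rho\le|u(y)|$. Then $y$ is either in $\mathcal C$ or within $C\rho$ of an end of the segment, and in the latter case $y\in K$. ∎

**Proof of Theorem 3.1(ii).** Fix the constants of Lemmas 4.4 and 4.5, and let $O$ be the union of the steep cells. Split $\mathcal A^{\rm det}=\mathcal A'+\mathcal A''$, where
$$\mathcal A''=Dm\cdot\mathbf 1\{\text{the step is not internal and }\varepsilon|N|>\eta\}.$$
By Lemma 4.5, a nonzero product of factors $\mathcal A'$ has at most four parts, in this order: small-noise steps starting outside $O$, internal steps, one exit step, and small-noise steps starting outside $O$.

The field $\Gamma$ is supported in $|n|\le C/\varepsilon$, and both $\sup|\Gamma|$ and $\int|\Gamma|$ are at most $C/\varepsilon$. So for $p\le2$ the exit step satisfies $[\,\cdot\,]_p\le C\varepsilon^{-2}e^{C(p-1)/\varepsilon^2}$. Let $C_2$ be the sum of the constants in this exponential and in that of Lemma 4.4.

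Decrease $p_1>1$ so that $p_1\le2$,
$$C_2(p_1-1)<\eta^2/8,\tag{17}$$
and $\mu(z)J(z)^{-1/p_1}<1$ at all points of index at least two. The last condition can be met because $J(z)>\mu(z)$ there. Put $\beta_0=1-1/p_1$, which depends only on $U$.

Let $\beta>0$ be below the minimum in (ii), and put $p=1/(1-\beta)$. At every saddle that is not steep,
$$\mu(z)J(z)^{-1/p}\le\mu_*^\beta<1/\alpha.$$
So there is $r<1/\alpha$ exceeding $\lambda$, $\lambda_1$, and $\mu(z)J(z)^{-1/p}$ for every unstable $z\notin O$.

Apply Lemmas 4.3 and 4.4 with a slightly smaller rate, and sum over the $O(j^2)$ ways of dividing $j$ steps into the four parts. Products of $j$ factors $\mathcal A'$ satisfy
$$[\,\cdot\,]_p\le B_0r^j,\qquad B_0=\varepsilon^{-C}e^{C_2(p-1)/\varepsilon^2}.$$
By (10) and (17), $B_0[\mathcal A'']_p\to0$ as $\varepsilon\to0$. So (9) verifies the hypothesis of Proposition 3.2, and $\beta(\mathcal A^{\rm det})\ge\beta$ for small $\varepsilon$. ∎

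## 5 Examples

### 5.1 Wells forming a tree

Suppose there are at least two minima and no critical points of index two or more. The latter condition always holds for $d=1$. By the Poincaré–Hopf theorem there is one more minimum than there are saddles, so the graph is a tree. Thus $\mu_*=J_*$ is the largest unstable eigenvalue, and parts (i) and (iii) give
$$\lim_{\varepsilon\to0}\beta^*=\lim_{\varepsilon\to0}\beta(\mathcal A^{\rm std})=\min\Big\{\frac12,\frac{\log(1/\alpha)}{\log\mu_*}\Big\},\qquad0<\alpha\le1.$$
The critical discount factor is $\mu_*^{-1/2}$, and no representation of the chain improves it.

For instance, take $m(x)=x/2+\tanh x$, $c(x)=(x-1)^2$ and $\psi=(x,x^2)^T$. Then $\mu_*=3/2$, and the critical discount factor is about $0.82$. At the values $\alpha=0.9$ and $\alpha=0.99$ used in [1], the best limiting exponents are about $0.26$ and $0.025$.

### 5.2 Wells on a ring

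In polar coordinates on the plane, let
$$U=U_0(|x|)+\sigma\chi(|x|)f(\vartheta).$$
Here the radial part satisfies A1.1, with a nondegenerate maximum at the origin, a nondegenerate radial minimum at radius one, and no other critical radius. The cutoff $\chi$ equals one near radius one. The function $f$ has two nondegenerate minima and two maxima, at which $f''=-k_1$ and $f''=-k_2$, with $0<k_1<k_2$.

For small $\sigma>0$ there are two wells, joined by two saddles with eigenvalues $1+\sigma k_1$ and $1+\sigma k_2$. Near the ring the angle moves monotonically toward a minimum of $f$, so A1.3 holds. Condition (4) holds because $J(0)>1$ does not depend on $\sigma$. For $\alpha<1$ close to one,
$$\lim_{\varepsilon\to0}\beta^*=\frac{\log(1/\alpha)}{\log(1+\sigma k_1)},\qquad
\lim_{\varepsilon\to0}\beta(\mathcal A^{\rm std})=\frac{\log(1/\alpha)}{\log(1+\sigma k_2)}.$$
The ratio approaches $k_2/k_1$ as $\sigma\to0$, so it can be arbitrarily large.

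If $f$ has one minimum and one maximum instead, there is a single well. For average cost, the standard exponent then tends to zero, while the detour has limiting exponent at least $\beta_0>0$.

## 6 Conclusions

For noisy gradient descent with $\alpha$ near one, a saddle limits every version of $\nabla$-LSTD when the wells cannot be connected more gently. If a route through gentler saddles exists, the sensitivity process can be sent along it without changing the chain. For average cost, a positive exponent survives the small-noise limit exactly when there is a single well. This last statement does not need condition (4).

Two problems remain open. For a general landscape, Theorem 3.1 gives only bounds on $\beta^*$ when $J_*<\mu_*$ or when $\alpha$ is far from one. It is also unknown whether the gain on the ring can always be realized by differentiating a representation (1).
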